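# On the limits of the spherical adversary and homology conditions under discontinuous feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongeneel, Scolamiero and Johansson showed that the homology condition and, when $\chi(A)\neq0$, a spherical adversary condition are necessary for stabilizing a compact set $A$ by feedback that is discontinuous only on $A$. We determine how much irregularity outside $A$ these conditions tolerate. We work with Filippov solutions, a state space open in $\mathbb R^n$, and a control space that is a smooth fiber bundle.

Both conditions remain necessary if, outside $A$, the feedback is locally $W^{1,n-1}$ or its discontinuities have zero length. Both thresholds are sharp for every attractor with $\chi(A)\ne0$. Below the thresholds, weaker conditions on projections of the system survive, and these are sharp too.

When stabilization requires discontinuities outside $A$, their least Hausdorff dimension and the critical Sobolev exponent are integers with sum $n$. We compute them for unit-speed motion that stays away from a closed convex cone of directions, when $\chi(A)\neq 0$, or from any closed set of directions, when $A$ is a point in $\mathbb R^3$.

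## 1. Introduction

Consider a vehicle in $\mathbb R^3$ that flies at unit speed, $\dot x=u$ with $|u|=1$, and must be brought to the origin. The feedback $u=-x/|x|$ does this and is discontinuous only at the target.

Now limit the climb angle to $45^\circ$. A degree argument rules out every feedback that is continuous away from the origin. However, put $x'=(x_1,x_2,0)$ and let $u$ be the unit vector in the direction $-x/|x|-x'/|x'|$. This feedback respects the limit, satisfies $\langle x,u\rangle\le-|x|/2$, and is discontinuous only on the vertical axis.

Suppose instead that we forbid a thin strip of directions around half a great circle. Far fewer directions are lost, and the origin is still stabilizable. Yet we will see that every stabilizing feedback is now discontinuous on a set of positive area. This note explains the difference.

The classical obstructions to continuous stabilization are due to Brockett [4] and Coron [7]. They were extended from equilibria to other compact attractors by Mansouri [16], Kvalheim and Koditschek [15], and Kvalheim [13, 14]. Jongeneel, Scolamiero and Johansson [12] recently allowed discontinuities on the attractor. They proved that the homology condition remains necessary, introduced a spherical adversary condition, and showed that the former implies the latter when $\chi(A)\neq0$. They leave discontinuities outside the attractor open [12, §4(d)].

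At the other extreme, arbitrary discontinuities with Filippov solutions still force Brockett's condition on the convexified system. See Ryan [19], Coron and Rosier [8], Clarke, Ledyaev and Stern [6], and also Ceragioli [5]. Convexification cannot distinguish the two constrained vehicles above. Nor can Baryshnikov's bounds on discontinuity sets [1], which come from the global topology of the state space.

**Question A:** *How irregular may a stabilizing feedback be outside the attractor before the two conditions of [12] cease to be necessary?*

**Contribution.** We first show that a single integer governs both the Hausdorff dimension of the discontinuities and the attainable Sobolev regularity (Theorem 2.3). We then derive necessary conditions for each value of this integer (Theorem 3.1) and show that they are sharp (Theorem 3.3 and Example 3.5). Corollary 3.4 answers Question A. Theorem 3.6 computes the integer for every closed constraint on the directions of the vehicle above. Finally, Theorem 3.7 shows that topological dimension behaves differently: closed, totally disconnected discontinuity sets preserve the homology condition, but not its analogue for homotopy groups.

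### 1.1. Control systems

Throughout, $X\subseteq\mathbb R^n$ is open, $n\ge2$, and $A\subset X$ is nonempty and compact. The **control space** is a smooth fiber bundle $\pi:\mathcal U\to X$ whose fiber is a manifold without boundary. The dynamics are given by a continuous map $f:\mathcal U\to\mathbb R^n$. We fix a proper smooth embedding $\mathcal U\subset\mathbb R^m$.

A **feedback** is a measurable section $\sigma:N\to\mathcal U$, over an open neighbourhood $N$ of $A$, that maps compact sets into compact sets. It is **stabilizing** if $A$ is asymptotically stable under the Filippov inclusion
$$\dot x\in\mathcal F[f\circ\sigma](x):=\bigcap_{r>0}\ \bigcap_{|E|=0}\overline{\mathrm{conv}}\,(f\circ\sigma)(\mathbb B_r(x)\setminus E).$$
Let $D(\sigma)$ be the set of points of $N\setminus A$ at which $\sigma$ is discontinuous. It need not be closed. By $\sigma\in W^{1,p}_{\rm loc}$ we always mean $\sigma\in W^{1,p}_{\rm loc}(N\setminus A;\mathbb R^m)$. We write $\mathcal H^s$ for Hausdorff measure.

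For $0\le k\le n$, call $A$ **$k$-stabilizable** if some stabilizing feedback satisfies
$$\mathcal H^{n-k}(D(\sigma))=0.$$
The largest such $k$ is the **order** $\kappa$ of the problem. The setting of [12] is $\kappa=n$.

### 1.2. Necessary conditions for feedback stabilization

Put $\Sigma_N:=\{u\in\pi^{-1}(N\setminus A):f(u)\ne0\}$. Homology is singular, with integer coefficients. The two conditions of [12] read as follows.

**(i) The spherical adversary condition.** For every open neighbourhood $N$ of $A$, the map $f/|f|:\Sigma_N\to\mathbb S^{n-1}$ is onto.

**(ii) The homology condition.** Let $A$ be asymptotically stable under a uniquely integrable continuous vector field $G$. For all small open neighbourhoods $N$ of $A$ and every degree $j$,
$$(\mathrm{id},G)_*H_j(N\setminus A)\subseteq(\pi,f)_*H_j(\Sigma_N)\quad\text{in}\quad H_j\big((N\setminus A)\times(\mathbb R^n\setminus0)\big).$$

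The vehicle with a bounded climb angle violates both.

**Question B:** *What remains of these conditions once they fail?*

The answer involves projections. For $0\le k\le n-1$ and a linear surjection $P:\mathbb R^n\to\mathbb R^{k+1}$, put $\Sigma^P_N:=\{u\in\Sigma_N:Pf(u)\neq0\}$.

**(iii$_k$) The projected homology condition.** For all $N$ and $P$,
$$\chi(A)\cdot\widetilde H_k(\mathbb R^{k+1}\setminus0)\subseteq(Pf)_*\widetilde H_k(\Sigma_N^P).$$

**(iv$_k$) The hemispherical adversary condition.** For all $N$ and $P$, the map $Pf/|Pf|:\Sigma_N^P\to\mathbb S^k$ is onto.

Equivalently, (iv$_k$) says that the available directions meet every open hemisphere of dimension $n-1-k$ in $\mathbb S^{n-1}$. For $k=n-1$ this is (i). For $k=0$ it says that the velocities positively span $\mathbb R^n$, which is the convexified condition.

## 2. Lyapunov stability

We use the following converse theorem.

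**Theorem 2.1** ([17, Cor. 13]; see also [6]). *Let $\sigma$ be stabilizing, with basin of attraction $B$. Then $B$ is open, and there is a smooth proper $V:B\to[0,\infty)$ with $V^{-1}(0)=A$ and $\langle\nabla V(x),v\rangle\le-V(x)$ for all $v\in\mathcal F[f\circ\sigma](x)$.*

Write $W:=B\setminus A$. At almost every $x\in W$, and at every $x\in W\setminus D(\sigma)$, the vector $f(\sigma(x))$ belongs to the Filippov set. At these points
$$\langle\nabla V(x),f(\sigma(x))\rangle\le-V(x).\tag{2.1}$$

Put $\nu:=-\nabla V/|\nabla V|$ on $W$, and $S_c:=V^{-1}(c)$ for $c>0$. We take $\chi(A):=\chi(\{V\le c\})$. This is the Čech–Euler characteristic of $A$, so it does not depend on $V$ or $c$ [15, Prop. 1]. It agrees with the one used in [12] under the assumptions made there. By the Poincaré–Hopf theorem [18, §6],
$$\deg(\nu|_{S_c})=\pm\chi(A).\tag{2.2}$$

To verify that a feedback stabilizes, we use the usual direct criterion. It suffices to have a continuous proper $V\geq 0$, vanishing exactly on $A$ and smooth off $A$, with $\langle\nabla V,f\circ\sigma\rangle\le-w$ almost everywhere off $A$, where $w$ is continuous and positive. Indeed, this inequality passes to the Filippov set.

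### 2.1. Regularizing a feedback

We will restrict a feedback to a generic skeleton, average it, and extend it radially. This method comes from the topology of Sobolev maps [2, 3, 11, 22]. Here it must also preserve the Lyapunov inequality and handle feedback that has no weak derivative.

Let $\sigma_r(x)$ be the mean of $\sigma$ over $\mathbb B_r(x)$. Let $\omega(x,r)$ be the mean of $|\sigma-\sigma_r(x)|$ over the same ball.

**Lemma 2.2.** *Let $0\le k\le n$. If $k\geq1$, assume that $\mathcal H^{n-k}(D(\sigma))=0$ or that $\sigma\in W^{1,k}_{\rm loc}$. For compact $Q\subset W$ and $\eta>0$, put*
$$E_\varepsilon:=\{x\in Q:\omega(x,r)\ge\eta\text{ for some }r\le\varepsilon\}.$$
*For each $\vartheta>0$ and all small $\varepsilon$, the set $E_\varepsilon$ is covered by balls of radii $r_i\le1$ with $\sum r_i^{n-k}<\vartheta$.*

*Proof.* If $k=0$, the Lebesgue differentiation theorem gives $|E_\varepsilon|\to0$.

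If $\mathcal H^{n-k}(D(\sigma))=0$, cover $D(\sigma)$ by open balls with $\sum r_i^{n-k}<\vartheta$. The rest of $Q$ is a compact set of continuity points, on which $\omega(x,r)\to0$ uniformly. So these balls cover $E_\varepsilon$ for small $\varepsilon$.

If $\sigma\in W^{1,k}_{\rm loc}$, Poincaré's inequality gives $\omega(x,r)^k\le Cr^{k-n}\int_{\mathbb B_r(x)}|\nabla\sigma|^k$. Vitali's lemma then yields disjoint balls $B_i$ of radii $r_i\le\varepsilon$, whose fivefold enlargements cover $E_\varepsilon$, with
$$\sum r_i^{n-k}\le C\eta^{-k}\int_{\bigcup B_i}|\nabla\sigma|^k .$$
The sum is therefore bounded, so $|\bigcup B_i|=O(\varepsilon^k)$. Hence the integral tends to zero. ∎

**Theorem 2.3** (Self-improvement). *For $1\le k\le n$, the following are equivalent.*

*(a) $A$ is $k$-stabilizable.*

*(b) Some stabilizing feedback lies in $W^{1,k}_{\rm loc}$.*

*(c) Some stabilizing feedback lies in $W^{1,p}_{\rm loc}$ for all $1\le p<k+1$ and is locally Lipschitz outside $A\cup Y$. Here $Y$ is closed in $N\setminus A$ and is a bi-Lipschitz image of a locally finite polyhedron of dimension $n-k-1$, empty if $k=n$.*

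*Moreover, if any stabilizing feedback exists, then (c) holds with $k=0$, so $A$ is $0$-stabilizable.*

*Proof.* Clearly (c) implies (a) and (b). For the remaining claims, take a stabilizing $\sigma$ to which Lemma 2.2 applies.

*Step 1: room to perturb.* Apply the tubular neighbourhood theorem with the normal spaces of the fibers $\pi^{-1}(x)\subset\mathbb R^m$. It gives an open set $\mathcal O\subset X\times\mathbb R^m$ containing all pairs $(\pi(u),u)$, and a smooth $\rho:\mathcal O\to\mathcal U$ with $\pi(\rho(x,v))=x$ and $\rho(\pi(u),u)=u$. Define the open set
$$\mathcal G:=\big\{(x,v)\in\mathcal O:\ x\in W,\ \langle\nabla V(x),f(\rho(x,v))\rangle<-\tfrac12V(x),\ |\rho(x,v)-v|<1\big\}.$$
Let $\Gamma$ be the closure in $W\times\mathbb R^m$ of the pairs $(x,\sigma(x))$ that satisfy (2.1). Then $\Gamma\subset\mathcal G$, and $\Gamma$ is compact over compact subsets of $W$.

Hence there is a continuous $\eta:W\to(0,1]$ with two properties. First, the closed ball of radius $\eta(x)$ about $x$ lies in $W$, and $V(x)/2\le V\le2V(x)$ on it. Second,
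$$y,y'\in\mathbb B_{\eta(x)}(x),\quad(y',u)\in\Gamma,\quad|v-u|<2\eta(x)\quad\Longrightarrow\quad(y,v)\in\mathcal G.\tag{2.3}$$

*Step 2: a generic skeleton.* Put $\delta(x):=\frac12\operatorname{dist}(x,\mathbb R^n\setminus W)$ and $h_a(x):=x+\delta(x)a$ for $|a|\le1$. Each $h_a$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$ that preserves $W$. Choose a locally finite linear triangulation of $W$ so fine that
$$\operatorname{diam}h_a(\Delta)<\min_{h_a(\Delta)}\eta$$
for every simplex $\Delta$ and every $a$.

Fix a $k$-simplex $\Delta$. Apply Lemma 2.2 with $Q=\bigcup_ah_a(\Delta)$ and the constant $\min_Q\eta$. If $h_a(\Delta)$ meets $\mathbb B_r(y)$, with $r\le1$, then $a$ lies within $r/\min_\Delta\delta$ of
$$\{(y-x)/\delta(x):x\in\Delta\}.$$
This is a Lipschitz image of $\Delta$, with a Lipschitz constant uniform over the relevant $y$. Such $a$ therefore form a set of measure at most $C_\Delta r^{n-k}$. By the lemma, for almost every $a$ the set $h_a(\Delta)$ misses $E_\varepsilon$ for some $\varepsilon>0$.

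Fix an $a$ that works for all $k$-simplices, and transport the triangulation by $h_a$. Let $T$ be the transported $k$-skeleton. By local finiteness, there is a continuous function $0<r(x)\le\eta(x)$ on $T$ with $\omega(x,r(x))<\eta(x)$.

The map $x\mapsto\sigma_{r(x)}(x)$ is continuous on $T$. Its value at $x$ lies within $\eta(x)$ of some $u$ with $(y',u)\in\Gamma$ and $y'\in\mathbb B_{\eta(x)}(x)$. Approximate it within $\eta$ by the restriction of a smooth map $v$ on $W$. By (2.3),
$$(y,v(x))\in\mathcal G\quad\text{whenever }x\in T\text{ and }y\text{ lie in a common simplex.}\tag{2.4}$$

*Step 3: radial extension.* Work first in the linear triangulation. Let $\lambda_b$ be the barycentric coordinates of its barycentric subdivision. Summing over the barycenters $b$ of simplices of dimension at most $k$, put
$$t:=\sum_b\lambda_b,\qquad Y:=\{t=0\},\qquad R:=t^{-1}\sum_b\lambda_b\,b .$$
Then $Y$ is the dual $(n-k-1)$-skeleton. Off $Y$, the map $R$ is locally Lipschitz and sends each simplex into its own $k$-skeleton. On each simplex, $|\nabla R|\le C/t$. In an $n$-simplex of the subdivision, $t$ is a sum of $k+1$ barycentric coordinates, so $t^{-p}$ is integrable for $p<k+1$.

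Transport $Y$ and $R$ by $h_a$, and define
$$\sigma'(x):=\rho\big(x,v(R(x))\big)\ \text{ on }W\setminus Y,\qquad\sigma':=\sigma\ \text{ on }A\cup Y.$$
By (2.4), $\sigma'$ is well defined and $\langle\nabla V,f\circ\sigma'\rangle\le-V/2$ on $W\setminus Y$. Its values on $\{V\le c\}$ lie within distance $3$ of the closure of $\sigma(\{V\le5c\})$, so they are bounded. Thus $\sigma'$ is a stabilizing feedback.

Over each simplex, the pairs in (2.4) form a compact subset of $\mathcal O$. Hence $|\nabla\sigma'|\le C(1+|\nabla R|)$ there. If $k\ge1$, then $\mathcal H^{n-1}(Y)=0$, so almost every line parallel to an axis misses $Y$. The pointwise gradient is then the weak gradient, and (c) follows. ∎

**Corollary 2.4.** *Suppose that $A$ is stabilizable and $\kappa<n$. Then every stabilizing feedback has $\mathcal H^{n-1-\kappa}(D(\sigma))>0$, and the least Hausdorff dimension of $D(\sigma)$ is $n-1-\kappa$. For $p\ge1$, a stabilizing feedback in $W^{1,p}_{\rm loc}$ exists if and only if $p<\kappa+1$.*

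*Proof.* Apply Theorem 2.3 with $k=\kappa$ and with $k=\kappa+1$. ∎

## 3. A hemispherical adversary condition

The argument in [12] computes a degree on an entire level set of $V$. A level set generally cannot be moved off a curve of discontinuities. Its silhouette under a projection has smaller dimension and is easier to move, and it still carries the number $\chi(A)$.

**Theorem 3.1** (Necessary conditions of order $k$). *Let $0\le k\le n-1$. Suppose that some stabilizing feedback is continuous outside $A\cup Y$, where $Y$ is closed in $N\setminus A$ and has topological dimension at most $n-k-1$. By Theorem 2.3, this holds whenever $A$ is $k$-stabilizable. Then:*

*(a) the homology condition holds in all degrees $j\le k$;*

*(b) the projected homology condition (iii$_k$) holds;*

*(c) if $\chi(A)\neq0$, the hemispherical adversary condition (iv$_k$) holds.*

*Proof.* For open $O\subset W$, Alexander duality [21, Ch. 6] identifies $H_j(O,O\setminus Y)$ with the compactly supported Čech group $\check H_c^{n-j}(O\cap Y)$. This group vanishes when $n-j>\dim Y$. Hence, in ordinary or reduced homology,
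$$H_j(O\setminus Y)\to H_j(O)\quad\text{is onto for }j\le k.\tag{3.1}$$

(a) By Kvalheim's homotopy theorem [13, Thm. 1], two uniquely integrable continuous fields under which $A$ is asymptotically stable are homotopic through nowhere-zero fields on a punctured neighbourhood of $A$. Thus $G\simeq\nu$ on $O=N\setminus A$ for small $N$. By (2.1), the straight-line homotopy gives $\nu\simeq f\circ\sigma$ on $O\setminus Y$. By (3.1), any class in $H_j(O)$ comes from some $\zeta\in H_j(O\setminus Y)$. Its image under $(\mathrm{id},G)_*$ is $(\pi,f)_*\sigma_*\zeta$.

(b) We may assume that $P$ is the orthogonal projection onto a $(k+1)$-dimensional subspace $E$. Given $N$, choose $c$ with $S_c\subset N$. By (2.1) and local boundedness, there are $\mu\in(0,1)$ and an open neighbourhood $O_0\subset N\cap W$ of $S_c$ such that
$$\langle f\circ\sigma,\nu\rangle\ge\mu|f\circ\sigma|>0\quad\text{on }O_0\setminus Y.\tag{3.2}$$

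By parametric transversality, a small rotation of $\nu|_{S_c}$ gives a map $\nu':S_c\to\mathbb S^{n-1}$ that is transverse to $E\cap\mathbb S^{n-1}$ and satisfies $|\nu'-\nu|<\mu$. The silhouette
$$\Lambda:=\nu'^{-1}(E\cap\mathbb S^{n-1})$$
is a closed $k$-manifold, which we orient as a preimage. A regular value of $\nu'|_\Lambda$ is a regular value of $\nu'$, with the same preimages and the same signs up to one overall sign. So (2.2) gives
$$\nu'_*[\Lambda]=\pm\chi(A)\quad\text{in }\widetilde H_k(E\setminus0)\cong\mathbb Z.$$
For $k=0$, the two points of $E\cap\mathbb S^{n-1}$ carry opposite signs, so $[\Lambda]$ is a reduced class.

The open set $O:=\{x\in O_0:|\nu-P\nu|<\mu\}$ contains $\Lambda$, and $P\nu\ne0$ on $O$. On $\Lambda$ we have $\langle P\nu,\nu'\rangle=\langle\nu,\nu'\rangle>0$. Hence $(P\nu)_*[\Lambda]=\pm\chi(A)$ as well. On $O\setminus Y$, (3.2) gives
$$\langle Pf(\sigma),P\nu\rangle\ge\langle f(\sigma),\nu\rangle-|f(\sigma)|\,|\nu-P\nu|>0.$$
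Therefore $\sigma$ maps $O\setminus Y$ into $\Sigma_N^P$, and $Pf\circ\sigma\simeq P\nu$ there as maps to $E\setminus 0$. By (3.1), $[\Lambda]$ comes from some $\zeta\in\widetilde H_k(O\setminus Y)$. Then $(Pf)_*\sigma_*\zeta=\pm\chi(A)$.

(c) A map into $\mathbb S^k$ that omits a point is zero on reduced homology. So (iii$_k$) implies (iv$_k$) when $\chi(A)\neq0$. ∎

When the discontinuities lie on curves, we can say more.

**Proposition 3.2** (Connected adversaries). *Let $A$ be $(n-2)$-stabilizable with $\chi(A)\ne0$. For every $N$, each connected set $Z\subset\mathbb S^{n-1}$ that misses $(f/|f|)(\Sigma_N)$ lies in an open hemisphere.*

*Proof.* Take $\sigma$ as in Theorem 2.3(c), so that $Y$ is a locally finite union of Lipschitz arcs. By the area formula, almost every level set meets $Y$ in finitely many points. Fix such an $S_c\subset N$, with $S_c\cap Y=\{y_1,\dots,y_r\}$. Put $g:=f(\sigma)/|f(\sigma)|$ on $S_c\setminus Y$, and take $\mu$ as in (3.2).

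Choose disjoint closed discs $\Delta_i\subset S_c$ around the $y_i$ on which $|\nu-\nu(y_i)|<\mu/4$. Then $g(\partial\Delta_i)$ lies in the contractible cap
$$C_i:=\{z\in\mathbb S^{n-1}:\langle z,\nu(y_i)\rangle\ge\mu/2\}.$$
Redefine $g$ inside $\Delta_i$ as a continuous extension with values in $C_i$. Now $g$ is continuous and $\langle g,\nu\rangle>0$, so $\deg g=\pm\chi(A)\neq0$.

For $z\in Z$, all preimages of $z$ lie in the interiors of the discs. Hence $\deg g=\sum_i\deg(g,\Delta_i,z)$. Each summand is constant on the connected set $Z$, because $Z$ misses $g(\partial\Delta_i)$. Some summand is nonzero, and for that index $Z\subset g(\Delta_i)\subset C_i$. ∎

### 3.1. Sharpness

For a closed set $Z\subsetneq\mathbb S^{n-1}$ of forbidden directions, consider
$$\dot x=u,\qquad u\in\mathbb S^{n-1}\setminus Z.\tag{3.3}$$
By our definition, a feedback for (3.3) stays a positive distance from $Z$ on compact sets. A **half-subspace** of dimension $d$ is a set $L+\mathbb R_{\ge0}z$, where $L$ is a linear subspace of dimension $d-1$ and $z\notin L$.

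**Theorem 3.3** (Convex sets of forbidden directions). *Let $A$ be asymptotically stable under some smooth vector field. Let $C\subset\mathbb R^n$ be a closed convex cone, and let $d$ be the largest dimension of a half-subspace contained in $C$. Assume $1\le d\le n-1$. For (3.3) with $Z=C\cap\mathbb S^{n-1}$, we have $\kappa\ge n-1-d$, with equality if $\chi(A)\neq0$.*

Thus, when $\chi(A)\ne0$, the least Hausdorff dimension of the discontinuities is exactly $d$, and the critical Sobolev exponent is $n-d$. The construction adds a unit-vector term of the kind used in sliding-mode control [20].

*Proof.* We first find an orthogonal projection $Q$ of rank $n-d$ and a constant $K\geq0$ with
$$|Qv|\le K|v-Qv|\quad\text{for all }v\in C.\tag{3.4}$$
If $C$ is a subspace, project onto $C^\perp$. Otherwise $C=L\oplus C'$, where $\dim L=d-1$ and $C'\subset L^\perp$ is a closed convex cone containing no line. Choose $e\in L^\perp$ with $\langle\cdot,e\rangle>0$ on $C'\setminus0$, and project onto $(L\oplus\mathbb Re)^\perp$.

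Take a smooth proper Lyapunov function for the given vector field, and define $\nu$ as before. Choose a regular value $b$ of $Q\nu:W\to\operatorname{im}Q$ with $|b|\le1/(2K+2)$. Off the $d$-dimensional submanifold $Y:=\{Q\nu=b\}$, put
$$F:=\nu+(K+1)\frac{Q\nu-b}{|Q\nu-b|}.$$
Then
$$|F|\le K+2,\qquad|F-QF|\le1,\qquad|QF|\ge K+\tfrac12,\qquad\langle F,\nu\rangle\ge\tfrac12 .$$
By (3.4), $F/|F|$ takes values in a compact subset of $\mathbb S^{n-1}\setminus Z$. Extended by an admissible constant on $A\cup Y$, it is a stabilizing feedback. Since $\mathcal H^{d+1}(Y)=0$, we obtain $\kappa\ge n-1-d$.

Conversely, let $L+\mathbb R_{\ge0}z\subset C$ have dimension $d$, and let $P$ have kernel $L$. No admissible $u$ has $Pu\in\mathbb R_{>0}Pz$, so (iv$_{n-d}$) fails. If $\chi(A)\ne0$, Theorem 3.1 gives $\kappa<n-d$. ∎

**Corollary 3.4** (Answer to Question A). *If a stabilizing feedback lies in $W^{1,n-1}_{\rm loc}$, or has $\mathcal H^1(D(\sigma))=0$, then the homology condition holds. If also $\chi(A)\ne0$, so does the spherical adversary condition.*

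*Conversely, let $A$ be asymptotically stable under a smooth vector field, with $\chi(A)\ne0$. Then some system (3.3) violates both conditions, yet has a stabilizing feedback that lies in $W^{1,p}_{\rm loc}$ for all $1\le p<n-1$ and for which $D(\sigma)$ lies in a locally finite union of Lipschitz arcs.*

*Proof.* For the first part, apply Theorems 2.3 and 3.1 with $k=n-1$. Open subsets of $\mathbb R^n$ have no homology in higher degrees.

For the second part, take $C$ to be a ray and apply Theorems 3.3 and 2.3. Condition (i) fails because a direction is omitted. For the same reason, $f:\Sigma_N\to\mathbb R^n\setminus0$ is zero on $H_{n-1}$. On the other hand, $G$ has degree $\pm\chi(A)$ on small level sets. So (ii) fails. ∎

Theorem 3.3 shows that, for $k\le n-2$, the index $k$ cannot be raised in parts (b) and (c) of Theorem 3.1. The same is true of part (a).

**Example 3.5** (Failure in degree $k+1$). Let $k\le n-2$, let $A=\mathbb S^{k+1}\subset\mathbb R^n$, and let $X=\{\operatorname{dist}(\cdot,A)<\frac12\}$. Write $y:X\to A$ for the nearest-point map, and fix $e\in A$. On the sphere bundle $X\times\mathbb S^{k+1}$, put
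$$f(x,u):=\max\{\langle y(x),u\rangle,0\}\,\big(1-\langle u,e\rangle\big)\,\big(y(x)-x\big).$$
Let $w:=y-\langle y,e\rangle e$, and let $u$ be the unit vector in the direction $y+w/|w|$. Then $\langle y,u\rangle\ge\frac12$ and $\langle u,e\rangle\le1/\sqrt2$, so this feedback stabilizes $A$. It is discontinuous only on $\{y=\pm e\}$, which has codimension $k+1$. Hence $A$ is $k$-stabilizable.

On $\Sigma_N$, the map $y\circ\pi$ is homotopic to $u$, which omits $e$. It is therefore null-homotopic. But $y_*:H_{k+1}(N\setminus A)\to H_{k+1}(A)$ is onto, as a concentric sphere shows. So the homology condition fails in degree $k+1$. ∘

### 3.2. A complete answer in three dimensions

We return to the vehicle of the introduction, now with an arbitrary closed set of forbidden directions. The construction uses a rapid oscillation in the style of Gromov's convex integration [10].

**Theorem 3.6.** *Consider (3.3) in $\mathbb R^3$, with $A=\{0\}$ and $Z\subsetneq\mathbb S^2$ closed. The origin is stabilizable if and only if $Z$ contains no open hemisphere. In that case*
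$$\kappa=\begin{cases}3&\text{if }Z=\varnothing,\\ 1&\text{if }Z\ne\varnothing\text{ and every component of }Z\text{ lies in an open hemisphere},\\0&\text{otherwise.}\end{cases}$$

*Proof.* Write $y:=-x/|x|$. If $Z$ contains an open hemisphere, (iv$_0$) fails. Otherwise, compactness gives finitely many $u_j\notin Z$ with $\max_j\langle u_j,y\rangle$ bounded below by a positive constant. Choosing the first maximizer stabilizes the origin.

If $Z=\varnothing$, use $u=y$. If $Z\ne\varnothing$, then (iv$_2$) fails, so $\kappa\le1$. If some component of $Z$ lies in no open hemisphere, Proposition 3.2 gives $\kappa=0$. It remains to assume that every component lies in an open hemisphere, and to construct a stabilizing feedback that is discontinuous only on finitely many rays.

*Step 1: discs.* A component of a compact set is the intersection of its relatively clopen neighbourhoods. So $Z$ splits into finitely many disjoint compact pieces, each in an open hemisphere. Thicken them to disjoint compact smooth subsurfaces of these hemispheres. Fill the holes of each component within its hemisphere.

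The resulting discs have disjoint boundaries and area less than $2\pi$. Any two are therefore nested or disjoint. Keep the maximal ones. We obtain disjoint closed discs $\Delta_i$ whose interiors cover $Z$, and unit vectors $e_i$ with $\langle\cdot,e_i\rangle>0$ on $\Delta_i$.

*Step 2: a first Lyapunov function.* Choose $p_i\in\operatorname{int}\Delta_i$. Let $V$ be smooth and positive on $\mathbb R^3\setminus0$, homogeneous of degree one, and equal to $-\langle x,e_i\rangle$ near each ray $y=p_i$. Euler's identity gives $dV(y)<0$. Where $y$ lies in no disc, put $\sigma=y$.

We now treat the cone over one disc and drop the index. Parametrize $\partial\Delta$ by $\gamma:\mathbb R/\mathbb Z\to\partial\Delta$. Choose a continuous $\beta:\Delta\setminus\{p\}\to\mathbb R/\mathbb Z$ with $\gamma(\beta(y))=y$ on $\partial\Delta$. The function $\theta:=\log(-\langle x,e\rangle)$ satisfies $d\theta(v)<0$ for every $v\in\Delta$. By homogeneity,
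$$h(y,t):=\frac{d\log V(v)}{d\theta(v)},\qquad v=\gamma(\beta(y)+t),$$
depends only on $y$ and $t$. It is positive exactly when $dV(v)<0$.

Put $\Omega:=\operatorname{int}\Delta\setminus\{p\}$. We have $h(y,0)>0$ near $p$ and near $\partial\Delta$. Every $y\in\Omega$ is a positive combination of two points of $\partial\Delta$, so $h(y,t)>0$ for some $t\in[0,1]$. Hence there are $t_0=0,t_1,\dots,t_r\in[0,1]$ and a partition of unity $\lambda_0,\dots,\lambda_r$ on $\Omega$, with $\lambda_0=1$ outside a compact set, such that
$$\sum_j\lambda_j(y)\,h(y,t_j)>0 .$$

*Step 3: oscillation.* For each $y$, take the step function on $\mathbb R/\mathbb Z$ that equals $t_j$ on consecutive intervals of lengths $\lambda_j(y)$. Let $\tau(y,s)$ be its mean over $[s,s+\varepsilon]$. Then $\tau$ is continuous and vanishes for $y$ outside a compact subset of $\Omega$. It differs from the step function on a set of $s$ of measure at most $(r+1)\varepsilon$. For small $\varepsilon$, therefore,
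$$\bar h(y):=\int_0^1h(y,\tau(y,s))\,ds>0\quad\text{on }\Omega.$$

The function $h(y,\tau(y,s))-\bar h(y)$ has compact support and zero mean in $s$. Mollifying its primitive in $s$ gives a smooth, compactly supported $\Phi$ on $\Omega\times\mathbb R/\mathbb Z$ with
$$h(y,\tau(y,s))-\partial_s\Phi(y,s)>\bar h(y)/2 .$$
For a large number $\ell$, put
$$\sigma(x):=\gamma\big(\beta(y)+\tau(y,\ell\theta)\big),\qquad\widetilde V:=V\exp\big(-\Phi(y,\ell\theta)/\ell\big).$$
The ratio $dy(v)/d\theta(v)$ is bounded for $y,v\in\Delta$. Consequently
$$\frac{d\log\widetilde V(\sigma)}{d\theta(\sigma)}=h(y,\tau(y,\ell\theta))-\partial_s\Phi(y,\ell\theta)+O(1/\ell),$$
and the error vanishes for $y$ outside a compact subset of $\Omega$. For large $\ell$ the right side is positive, so $d\widetilde V(\sigma)<0$.

Do this for every disc. The pieces of $\sigma$ fit continuously, those of $\widetilde V$ fit smoothly, and $\widetilde V$ is comparable to $|x|$. Off the rays $y=p_i$, the function $d\widetilde V(\sigma)$ is continuous and negative. Near such a ray it equals $-\langle\sigma,e_i\rangle$, which is bounded away from zero. Finally, $\sigma$ takes values in the compact set $\mathbb S^2\setminus\bigcup\operatorname{int}\Delta_i$, which misses $Z$. Give it any constant value in this set on the rays and at the origin. Then $\sigma$ is stabilizing and $\mathcal H^2(D(\sigma))=0$. ∎

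### 3.3. Totally disconnected discontinuities

Theorem 3.1 needs only a bound on topological dimension. In particular, a closed zero-dimensional set of discontinuities preserves the whole homology condition. For continuous feedback, (ii) also holds with homotopy groups in place of homology groups [14, Rem. 4]. We show that this strengthening is lost here, and that topological dimension cannot be added to the equivalences of Theorem 2.3.

**Theorem 3.7.** *Let $M$ be the Poincaré homology sphere. There are systems with control space $\mathbb R^n\times M$ for which the origin is stabilized by a feedback continuous on $\mathbb R^n\setminus0$ outside a relatively closed zero-dimensional set, and which have, respectively, the following properties.*

*(a) For $n=4$, the analogue of (ii) for $\pi_3$ fails.*

*(b) For any $n\ge3$, the order is $\kappa=1$. Thus every stabilizing feedback has $\mathcal H^{n-2}(D(\sigma))>0$.*

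*Proof.* We use the generalized Eilenberg–Borsuk theorem of Dranishnikov and Dydak [9]. Let $K$ and $L$ be countable CW complexes whose join is an absolute extensor for a separable metrizable space $T$. Then every continuous map from a closed subset of $T$ to $K$ extends over an open set whose complement has $L$ as an absolute extensor.

Let $\Delta\subset M$ be a closed smooth ball and $M_0:=M\setminus\operatorname{int}\Delta$. Since $M_0$ is acyclic, its suspension $M_0*\mathbb S^0$ is a contractible finite complex, hence an absolute extensor. Having $\mathbb S^0$ as an absolute extensor means having dimension at most zero. So every continuous map from a closed subset of $T$ to $M_0$ extends outside a closed set of dimension at most zero. On that set we assign a constant value in $M_0$.

(a) Fix $e\in\mathbb S^3$ and identify $\Delta$ with the ball of radius $\pi$ in $T_{-e}\mathbb S^3$. Define $q:M\to\mathbb S^3$ by $q=\exp$ on $\Delta$ and $q=e$ on $M_0$. Consider $\dot x=q(u)$, and write $y=-x/|x|$.

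Where $\langle y,e\rangle\le\frac12$, put $\sigma:=\frac32\exp^{-1}(y)$. On the boundary of this region, $\sigma$ takes values in $\partial\Delta\subset M_0$. Extend it as above over $T=\{x\neq0:\langle y,e\rangle\ge\frac12\}$. The angle between $q(\sigma)$ and $y$ is everywhere at most $\pi/3$, so $\sigma$ is stabilizing.

Every map $\mathbb S^3\to M$ lifts to the $120$-sheeted universal cover. Hence $q_*\pi_3(M)\subseteq120\,\pi_3(\mathbb S^3)$, whereas $G(x)=-x$ represents a generator.

(b) Write $x=(x',x'')$ with $x'\in\mathbb R^2$. Give $M$ a Riemannian distance $d_M$ with injectivity radius greater than $1$. Choose a loop $\gamma:\mathbb S^1\to M_0$ that is not contractible in $M$. Put
$$f(x,u):=-\max\Big\{0,\ 1-\frac{2|x'|}{|x|}\,d_M\big(u,\gamma(x'/|x'|)\big)\Big\}\,x,$$
extended continuously by $f=-x$ where $x'=0$.

The feedback $\gamma(x'/|x'|)$ is stabilizing, so $\kappa\ge1$. Now keep it only where $|x'|\ge|x|/(4\operatorname{diam}M)$, and extend it as above over the rest of $\mathbb R^n\setminus0$. The scalar factor in $f$ is then at least $\frac12$. This gives the stabilizing feedback with zero-dimensional discontinuities.

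Suppose that a stabilizing $\sigma$ had $\mathcal H^{n-2}(D(\sigma))=0$. For small $r$, take the two-dimensional hemisphere $\{|x|=r,\ x_3\ge0\}$ in $\mathbb R^3\subset\mathbb R^n$. By the covering estimate in Step 2 of Theorem 2.3, almost every small translate of it misses $D(\sigma)$.

On the boundary of such a translate, $|x'|\ge|x|/2$, and $f\circ\sigma\ne0$ by (2.1). Hence $\sigma$ lies within distance $1$ of $\gamma(x'/|x'|)$ there, so its boundary loop is homotopic to $\gamma$. But this loop extends continuously over the hemisphere, a contradiction. ∎

## 4. Discussion and conclusion

(a) (On comparing the conditions.) For (3.3), the homology condition holds in all degrees $j\le n-2$, whatever $Z$ is. Indeed, in these degrees the target group is $H_j(N\setminus A)$, and a constant control gives a section. So the surviving part of (ii) does not imply (iv$_k$). The implication from homology to adversaries found in [12] is restored by (iii$_k$).

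That implication is strict. Let $n\ge3$ and $\chi(A)\neq0$, and let $Z$ be an embedded arc from $e$ to $-e$ containing no half great circle. Then (iv$_{n-2}$) holds. Since $\mathbb S^{n-1}\setminus Z$ is acyclic, (iii$_{n-2}$) fails for $\ker P=\mathbb Re$.

(b) (On sufficiency.) The conditions of Theorem 3.1 do not determine $\kappa$ in general. Every condition in that theorem holds for the systems of Theorem 3.7(b), although $\kappa=1$. We have not computed the order of (3.3) for general nonconvex $Z$ when $n\ge4$.

(c) (On fractional regularity.) Lemma 2.2 also holds for $\sigma\in W^{s,p}_{\rm loc}$ with $0<s<1$, $p<\infty$ and $sp\ge k\geq 1$. In its proof, replace Poincaré's inequality by
$$\omega(x,r)^p\le Cr^{sp-n}\iint_{\mathbb B_r(x)^2}\frac{|\sigma(y)-\sigma(z)|^p}{|y-z|^{n+sp}}\,dy\,dz,$$
and note that the integral over $|y-z|\le2\varepsilon$ tends to zero on compact sets. Such a stabilizing feedback therefore makes $A$ $k$-stabilizable.

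(d) (On the notion of solution.) All lower bounds above use a smooth Lyapunov function, which Filippov stability provides. We make no claim for feedback that stabilizes only in the Carathéodory or sample-and-hold sense.
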